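# Probabilistic $\mathcal D$-stability under rank-one uncertainty with known means and variances: an exact formula and an asymptotically lossless test for nonsingularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Piga and Benavoli asked for the largest probability that an uncertain matrix has an eigenvalue outside a region $\mathcal D$ when only some moments of its parameters are known. They bounded it by a hierarchy of semidefinite programs. We study this problem for $N\times N$ matrices with arbitrarily many parameters, each entering through a rank-one term. Each parameter has unrestricted support and, given the preceding ones, mean zero and variance at most $\sigma^2$.

For nonsingularity, we obtain the worst-case probability in closed form. The formula is #P-hard to evaluate. Nevertheless, we prove that a single determinant gives the *margin*, that is, the largest $\sigma$ compatible with a risk $p\le 1/2$, within a factor $1+O(p^{1/4})$, uniformly in the matrix and in all dimensions. The proof rests on a dimension-free comparison between the principal minors and the cycles of an arbitrary complex matrix.

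For arbitrary $\mathcal D$, complex parameters and $p\le1/4$, we characterize the margin within a factor $O(\sqrt{\log 2N})$. For Hurwitz and Schur stability this accuracy is reached in randomized polynomial time. For real parameters the stability guarantees remain valid, but the Hurwitz margin is NP-hard to approximate within a factor $2^N$.

## 1 Introduction

### 1.1 Motivations

Take a stable $100\times100$ matrix $A_0$ whose entries were measured independently, without bias, and with standard deviations $\sigma V_{ij}$. The errors may push a real eigenvalue across the origin, so that the determinant vanishes or changes sign. If we accept a risk $p$ of this event, how large may $\sigma$ be?

When the errors are modelled by intervals, the corresponding question is NP-hard [2], and the standard estimate can be wrong by a factor equal to the size of the matrix [3]. Piga and Benavoli [1] proposed to keep the moment information and to maximize the risk over all compatible distributions. Their relaxations are very general, but large. In our example, the first one that sees a product of two variances has more than $10^{14}$ variables.

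We show that the answer to this moment problem is, up to a factor that tends to one as $p\to0$, the smallest positive root of
$$\det\big(I-\sigma^2\,S(A_0^{-1})\,S(V)\big)=1-p, \tag{1}$$
where $S(\cdot)$ replaces each entry by its squared modulus. The error bound depends on $p$ alone.

### 1.2 Contribution

We consider parameters that enter through rank-one terms and have conditional mean zero and bounded conditional variance. There are four results.

1. The worst-case probability of singularity is $Y/(1+Y)$, where $Y$ is a sum of squared principal minors (Theorem 1).
2. A determinant test gives the nonsingularity margin within an absolute constant for every $p\le1/2$, and within $1+O(p^{1/4})$ as $p\to0$ (Theorem 2). This is the main result. It follows from a matrix inequality (Theorem 3).
3. For any region $\mathcal D$, complex parameters and $p\le1/4$, the peak values of the principal minors determine the margin within $O(\sqrt{\log 2N})$ (Theorem 4). For Hurwitz and Schur stability this yields a randomized polynomial-time algorithm.
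4. For real parameters, approximating the Hurwitz margin within $2^N$ is NP-hard (Theorem 5).

The model is narrower than the polynomial matrices of [1], and it has no support constraint. Our upper bounds on the risk hold in particular for independent parameters with any support. The matching lower bounds use dependent parameters, and we do not claim tightness over product distributions. However, the extremal law of Theorem 1 has every moment that independence, means and variances prescribe.

### 1.3 Related works

Worst-case probabilities under moment constraints go back to Chebyshev; see [4] for the optimization viewpoint and [5] for products of random variables. Their use for eigenvalue location is due to [1], where convergence of the hierarchy is proved without a rate. Finite-horizon safety is treated in [6]. Worst-case distributions under shape constraints are studied in [7], and sampling methods [8] apply when the distribution is specified. For the deterministic real structured singular value, inapproximability was proved in [9].

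Matrices of squared gains govern mean-square stability under white multiplicative noise [10]. Here the parameters are constant in time. Second moments of characteristic polynomials are used for centred random matrices in [11]–[15], and the determinant of the identity minus the variance profile appears in [12]. For a centred matrix with independent entries, distinct cycles give orthogonal monomials. In our problem, all cycles on the same index set contribute to the same monomial and can cancel. Controlling this cancellation is the main difficulty.

Lin and Sturmfels [16] showed that cycle products are integral over the ring of principal minors. This is a qualitative, dimension-dependent precursor of Theorem 3. Computing the sum of squared principal minors is #P-hard [17], [18], and for positive semidefinite $n\times n$ matrices it can be approximated within $e^n$ [19]. The construction in Lemma 1 is a counterpart of the discrimination of two pure quantum states by adaptive local measurements [20], [21].

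### 1.4 Paper organization

Sections 2 and 3 fix the notation and the problem. Section 4 derives the exact formula, and Section 5 the determinant test. General regions are treated in Section 6, applications in Section 7, and the randomized algorithm in the appendix. A two-parameter example accompanies the exposition.

## 2 Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. For $T\subseteq\{1,\dots,n\}$, put $\rho^T=\prod_{i\in T}\rho_i$. A polynomial $f=\sum_Tf_T\rho^T$ is *multiaffine*, and $\|f\|^2=\sum_T|f_T|^2$.

For $M\in\mathbb C^{n\times n}$, let $d_T(M)$ be the principal minor on $T$, with $d_\emptyset=1$. Let $S=S(M)$ have entries $|M_{ij}|^2$, and let $r(S)$ be its spectral radius. Define
$$Y(M)=\sum_{T\ne\emptyset}|d_T(M)|^2,\qquad \Psi(M)=\sum_{k\ge1}\frac{\operatorname{tr}S^k}{k}.$$
Thus $\Psi(M)=-\log\det(I-S)$ if $r(S)<1$, and $\Psi(M)=\infty$ otherwise. Note that
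$$Y(cM)\ge c^2\,Y(M)\qquad(c\ge1). \tag{2}$$

If the directed graph of $M$ has no cycle (loops count as cycles), then $Y(M)=\Psi(M)=0$. Otherwise both are positive, because the minor on the vertices of a shortest cycle has exactly one nonzero term.

## 3 Problem setting

### 3.1 Uncertainty description

The uncertain matrix is
$$A(\rho)=A_0+B\operatorname{diag}(\rho)\,C\in\mathbb K^{N\times N},\qquad\rho\in\mathbb K^n,$$
with $A_0,B,C$ over $\mathbb K$. Nonzero means and unequal standard deviations are absorbed in $A_0$ and $B$. Let $\mathcal P_\sigma$ be the set of laws satisfying
$$\mathbb E[\rho_i\mid\rho_1,\dots,\rho_{i-1}]=0,\qquad \mathbb E[|\rho_i|^2\mid\rho_1,\dots,\rho_{i-1}]\le\sigma^2 .$$
It contains all laws with independent centred coordinates of variance at most $\sigma^2$.

We also use the set $\mathcal Q_\sigma$ of laws for which $\mathbb E[\rho^T\bar\rho^{\,U}]$ equals $\sigma^{2|T|}$ if $T=U$, and $0$ otherwise. For $\mathbb K=\mathbb R$, these constraints concern the monomials of degree at most two in each variable. These are exactly the moments fixed by independence, means and variances. Hence $\mathcal Q_\sigma$ expresses that information in the form used in [1].

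For a law in either set and a multiaffine $f$,
$$\mathbb Ef=f(0),\qquad \mathbb E|f|^2\le\sum_T\sigma^{2|T|}|f_T|^2. \tag{3}$$
For $\mathcal P_\sigma$, this follows by induction, conditioning on all coordinates but the last.

### 3.2 Probabilistic $\mathcal D$-stability analysis

Let $\mathcal D\subset\mathbb C$ be open, with nonempty complement $\mathcal D^c$. Assume that $\mathcal D$ contains the spectrum of $A_0$.

**Problem 1 [Worst-case risk and margin].** Compute
$$\overline p_{\mathcal D}(\sigma)=\sup_{\mathcal P_\sigma}\Pr\big(A(\rho)\text{ has an eigenvalue in }\mathcal D^c\big),\qquad \sigma_{\mathcal D}(p)=\sup\{\sigma:\overline p_{\mathcal D}(\sigma)\le p\}.\quad\blacksquare$$

For $s\in\mathcal D^c$, put $M(s)=C(sI-A_0)^{-1}B$. Then
$$f(s,\rho):=\frac{\det(sI-A(\rho))}{\det(sI-A_0)}=\sum_T(-1)^{|T|}d_T(M(s))\,\rho^T. \tag{4}$$
*Nonsingularity* refers to the case $\mathcal D^c=\{s\}$ with $s\in\mathbb K$.

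**Example 1.** Take $A_0=-I$, $C=I$, $\mathcal D^c=\{0\}$ and $B=\begin{bmatrix}1&1\\ \epsilon&1\end{bmatrix}$ with $\epsilon=\pm1$. Then $M(0)=B$ and
$$f(0,\rho)=1-\rho_1-\rho_2+(1-\epsilon)\rho_1\rho_2 .$$
The two terms of $\det B$ cancel for one sign and add for the other. $\blacksquare$

## 4 A closed form for probabilistic nonsingularity

We first show that Cantelli's inequality is attained by every multiaffine polynomial.

**Lemma 1.** *Let $f$ be multiaffine over $\mathbb K$, with $f(0)=1$ and $Z=\|f\|^2$. There is a law in $\mathcal P_1\cap\mathcal Q_1$ with $2^n$ atoms under which $f(\rho)\in\{0,Z\}$.*

*Proof.* Call a multiaffine polynomial $F$ *balanced* if $\|F\|^2=Z\,F(0)$. The polynomial $f$ is balanced. We draw the parameters in order, keeping the restricted polynomial balanced.

Write the current polynomial as $g+\rho_ih$, where $g,h$ depend only on later variables. If $h=0$, let $\rho_i$ be a fair sign. Otherwise choose $\omega\in\mathbb K$ with $|\omega|=1$ and $\omega h(0)$ real. For real $x$, the polynomial $g+x\omega h$ is balanced exactly when
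$$\|h\|^2x^2+\big(2\operatorname{Re}\langle g,\omega h\rangle-Z\omega h(0)\big)x+\big(\|g\|^2-Zg(0)\big)=0.$$
Since $g+\rho_ih$ is balanced, the constant term is $-\|h\|^2$. The roots are therefore $u$ and $-1/u$ for some $u>0$. Let $\rho_i=\omega u$ with probability $1/(1+u^2)$, and $\rho_i=-\omega/u$ otherwise.

Every step has conditional mean zero and conditional variance exactly one, so the law lies in $\mathcal P_1\cap\mathcal Q_1$. The final polynomial is a balanced constant, hence $0$ or $Z$. $\square$

**Theorem 1.** *Let $\mathcal D^c=\{s\}$ with $s\in\mathbb K$, and let $M=M(s)$. Then*
$$\overline p_{\mathcal D}(\sigma)=\frac{Y(\sigma M)}{1+Y(\sigma M)}. \tag{5}$$
*The supremum is attained, and it is unchanged if $\mathcal P_\sigma$ is replaced by $\mathcal Q_\sigma$. For $\mathbb K=\mathbb R$, (5) is also the worst-case probability of $f(s,\rho)\le0$.*

*Proof.* Rescale so that $\sigma=1$, and put $Z=1+Y(M)$. By (3), (4) and the Cauchy–Schwarz inequality,
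$$1=|\mathbb Ef|^2\le Z\Pr(f\ne0).$$
In the real case we also have $1\le(\mathbb E[f\,\mathbf 1_{f>0}])^2\le Z\Pr(f>0)$. Under the law of Lemma 1, the identity $\mathbb Ef=1$ gives $\Pr(f=0)=1-1/Z$. $\square$

**Example 2.** In Example 1, take $\epsilon=\sigma=1$, so that $Z=3$. The construction gives $\rho_1=(-1\pm\sqrt5)/2$, followed by $\rho_2\in\{1-\rho_1,\,-1/(1-\rho_1)\}$. The matrix is singular with probability $2/3$. $\blacksquare$

## 5 An asymptotically lossless determinant test

### 5.1 Main results

Every square matrix occurs as $M(0)$, so evaluating (5) is #P-hard [17], [18]. We replace it by a test that ignores all signs and phases. Let $\sigma_0(p)$ be the smallest positive root of
$$\det\big(I-\sigma^2S(M)\big)=1-p, \tag{6}$$
with $\sigma_0=\infty$ if there is none. It can be computed in polynomial time.

**Theorem 2.** *In the setting of Theorem 1, for every $0<p\le1/2$,*
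$$e^{-1/2}\,\sigma_0(p)\le\sigma_{\mathcal D}(p)\le224\,\sigma_0(p).$$
*For $p\le10^{-4}$,*
$$(1-9p^{1/4})^{1/2}\,\sigma_0(p)\le\sigma_{\mathcal D}(p)\le(1-9p^{1/4})^{-1/2}\,\sigma_0(p).$$

**Example 3.** In Example 1, equation (6) reads $1-2\sigma^2=1-p$ for both signs. For $p=0.01$ it gives $\sigma_0\approx0.0707$. By (5), the exact margins are about $0.0711$ for $\epsilon=1$ and $0.0707$ for $\epsilon=-1$. $\blacksquare$

Theorem 2 follows from the next comparison.

**Theorem 3.** *Let $M$ be any complex square matrix.*

*(a) $\log(1+Y(M))\le\Psi(\sqrt e\,M)$.*

*(b) Let $0<a<1/8$ and $\kappa=\sqrt{1-8a}$. Then $Y(M/\kappa)\ge\min\{a^4,\Psi(M)\}$.*

*(c) With the same $a$ and $\kappa$, if $\Psi(M)\le a^4$, then $Y(\kappa M)\le\Psi(M)$.*

No such lower bound holds degree by degree. For a rank-one matrix with nonzero diagonal, all minors of order at least two vanish, while every $\operatorname{tr}S^k$ is positive. We prove (b) and (c) by a maximum principle: $Y$ and a weighted version of $\Psi$ satisfy nearly the same second-order differential relation.

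### 5.2 Two differential estimates

Fix $a\in(0,1/8)$. Write $m_k=\operatorname{tr}S^k$ and $W_k=(1+ak)^4$, and set
$$Y_t(M)=Y(\sqrt t\,M),\qquad \Phi(M)=\sum_{k\ge1}\frac{W_km_k}{k}.$$
The function $\Phi$ is smooth on the open set $\{r(S)<1\}$ and infinite elsewhere. Since $1\le W_k\le(1+a)^{4k}$,
$$\Psi(M)\le\Phi(M)\le\Psi\big((1+a)^2M\big). \tag{7}$$

Given unimodular numbers $\omega_1,\dots,\omega_n$, let $V_l=\omega_lMe_le_l^\top M$. This is the direction in which $M$ moves when a small feedback is closed around channel $l$. For $F=Y_t$ or $F=\Phi$, define, with $\tau$ and $x$ real,
$$F'=\frac{d}{d\tau}F(\sqrt\tau M)\Big|_{\tau=1},\qquad \mathcal LF=\frac12\sum_{l=1}^n\frac{d^2}{dx^2}F(M+xV_l)\Big|_{x=0}.$$
In particular, $Y_t'=\sum_T|T|\,t^{|T|}|d_T|^2$ and $\Phi'=\sum_kW_km_k$. The next two lemmas hold for every choice of the $\omega_l$.

**Lemma 2.** *If $t>0$ and $Y_t\le1$, then*
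$$(1-\sqrt{Y_t})^2\,Y_t'\le t\,(\mathcal LY_t+m_1)\le(1+\sqrt{Y_t})^2\,Y_t'.$$

*Proof.* Put $d_{T,l}=d_{T\cup\{l\}}$ if $l\notin T$, and $d_{T,l}=0$ otherwise. In both cases, $d_{T,l}$ is the determinant of the submatrix on $T$ bordered by row and column $l$. The formulas for rank-one updates and bordered determinants give
$$d_T(M+xV_l)=d_T+x\omega_l\,(M_{ll}d_T-d_{T,l}).$$
Define two vectors, indexed by all pairs $(T,l)$, by
$$v_{T,l}=t^{|T|/2}d_{T,l},\qquad u_{T,l}=t^{|T|/2}M_{ll}\,d_T\,\mathbf 1_{T\ne\emptyset}.$$
Then $\mathcal LY_t+m_1=\|u-v\|^2$, where $m_1$ accounts for $T=\emptyset$. Moreover, $\|v\|^2=Y_t'/t\ge m_1$ and $\|u\|^2=m_1Y_t\le Y_t\|v\|^2$. The triangle inequality completes the proof. $\square$

**Lemma 3.** *If $\Phi\le a^4$, then*
$$(1-8a+7a^2)\,\Phi'\le\mathcal L\Phi+m_1\le(1+4a)\,\Phi'.$$

*Proof.* For fixed $l$, we have $S(M+xV_l)=S+xX+x^2Q$, where
$$Q=Se_le_l^\top S,\qquad |X_{bc}|\le2\sqrt{S_{bc}Q_{bc}}\quad\text{for all }b,c.$$
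The coefficient of $x^2$ in $k^{-1}\operatorname{tr}(S+xX+x^2Q)^k$ is
$$(S^{k+1})_{ll}+\frac12\sum_{\substack{i,j\ge2\\ i+j=k+2}}\operatorname{tr}(XS^{i-2}XS^{j-2}).$$
Cauchy–Schwarz over the four indices of the last trace gives
$$|\operatorname{tr}(XS^{i-2}XS^{j-2})|\le4\sqrt{m_k\operatorname{tr}(QS^{i-2}QS^{j-2})}=4\sqrt{m_k\,(S^i)_{ll}(S^j)_{ll}}.$$
Sum over $l$ and apply Cauchy–Schwarz again. Since $W_0=1$, we obtain
$$\mathcal L\Phi+m_1=\sum_{k\ge1}W_{k-1}m_k+\mathcal E,\qquad |\mathcal E|\le2\sum_{i,j\ge2}W_{i+j-2}\sqrt{m_{i+j-2}\,m_im_j}.$$
The main term lies between $(1+a)^{-4}\Phi'$ and $\Phi'$.

To bound $\mathcal E$, put $z_k=\sqrt{W_km_k}$, so that $\sum_k z_k^2=\Phi'$. Using $\sqrt{W_{i+j-2}}\le2(\sqrt{W_i}+\sqrt{W_j})$ and symmetry in $i,j$,
$$|\mathcal E|\le8\sum_{i\ge2}\sqrt{m_i}\,\sum_{j\ge2}z_jz_{i+j-2}\le8\,\Phi'\sum_{i\ge1}\sqrt{m_i}.$$
Since $4ai\le(1+ai)^2$,
$$\Big(\sum_{i\ge1}\sqrt{m_i}\Big)^2\le\Phi\sum_{i\ge1}\frac{i}{W_i}\le\frac{\Phi}{4a}\sum_{i\ge1}\frac1{(1+ai)^2}\le\frac{\Phi}{4a^2}\le\frac{a^2}4 .$$
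Thus $|\mathcal E|\le4a\Phi'$. Finally, $(1+a)^{-4}\ge1-4a+10a^2-20a^3\ge1-4a+7a^2$. $\square$

### 5.3 The maximum principle

Let $\mathcal K=\{M\in\mathbb C^{n\times n}:\Phi(M)\le a^4\}$. We have no comparison between $Y_t$ and $\Phi$ on the boundary of $\mathcal K$. The phases $\omega_l$ make one unnecessary, because they let us move tangentially to the boundary. This is why we work over $\mathbb C$ even for real data.

**Lemma 4.** *For $t\ge0$, the function $Y_t-\Phi$ attains its minimum and maximum on $\mathcal K$, and both values are continuous in $t$. Let $t>0$. At a minimizer with $Y_t\ne\Phi$, there are $\mu>0$ and phases $\omega_l$ such that*
$$Y_t'=\mu\Phi'>0,\qquad \mathcal LY_t+m_1\ge\mu\,(\mathcal L\Phi+m_1). \tag{8}$$
*At a maximizer with $Y_t\ne\Phi$, the same holds with the last inequality reversed.*

*Proof.* On $\mathcal K$ we have $r(S)<1$ and $\det(I-S)\ge e^{-a^4}$. Since $r(S)$ is an eigenvalue of $S$, every limit point also has $r(S)<1$. Hence $\mathcal K$ is closed.

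Both $Y_t$ and $\Phi$ are unchanged by diagonal similarity and by deleting the entries between different strongly connected components. After this deletion, scale each component using a Perron vector of its block of $S$. All row sums of $S$ are then below one. It therefore suffices to optimize over the compact set $\mathcal K\cap\{\max_{ij}|M_{ij}|\le1\}$. This proves the first claim.

At an extremum with $Y_t\ne\Phi$, the graph of $M$ has a cycle, so $Y_t'>0$ and $\Phi'>0$. In particular, $\nabla\Phi\ne0$. The first- and second-order Lagrange conditions at a minimizer give a number $\mu\le1$ such that $Y_t-\mu\Phi$ is stationary and its Hessian is positive semidefinite on $\ker d\Phi$. (At an interior point, $\mu=1$.) Stationarity gives $Y_t'=\mu\Phi'$, so $\mu>0$.

For each $l$, the map $\omega\mapsto d\Phi(\omega Me_le_l^\top M)$ is real-linear from $\mathbb C$ to $\mathbb R$. It vanishes at some unimodular $\omega_l$. With these phases, $\mathcal LY_t\ge\mu\mathcal L\Phi$. Adding $m_1\ge\mu m_1$ gives (8). At a maximizer, $\mu\ge1$ and both inequalities reverse. $\square$

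*Proof of Theorem 3.* (a) Every $k\times k$ matrix $G$ satisfies
$$|\det G|^2\le e^k\operatorname{per}S(G).$$
Indeed, by continuity we may assume that $G$ has no zero entry. Both sides transform alike under row and column scaling, so by Sinkhorn's theorem [22] we may assume that $S(G)$ is doubly stochastic. Hadamard's inequality then gives $|\det G|\le1$. The van der Waerden bound of Egorychev and Falikman [23] gives $\operatorname{per}S(G)\ge k!/k^k\ge e^{-k}$.

Hence $1+Y(M)$ is at most the total weight, in $eS$, of all families of disjoint cycles. This is at most the exponential of the total weight of single cycles, and thus at most $\exp\Psi(\sqrt e\,M)$.

(b) Let $t=1/(1-8a)$, and suppose that $Y_t-\Phi$ has a negative minimum on $\mathcal K$. At the minimizer, $Y_t<a^4$. Lemmas 2–4 give
$$(1-8a+7a^2)\,Y_t'\le\mathcal LY_t+m_1\le(1+a^2)^2(1-8a)\,Y_t'\le(1-8a+3a^2)\,Y_t',$$
a contradiction. Thus $Y_t\ge\Phi\ge\Psi$ on $\mathcal K$. If $M\notin\mathcal K$, choose $\tau\in(0,1)$ with $\Phi(\tau M)=a^4$. Then $Y_t(M)\ge Y_t(\tau M)\ge a^4$.

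(c) Let $t_1=(1-8a)(1+a)^4$. Since $(1-8a)(1+4a)<1-4a\le\big(\tfrac{1-a}{1+a}\big)^2$,
$$t_1(1+4a)<(1-a^2)^2. \tag{9}$$
Suppose that $\max_{\mathcal K}(Y_{t_1}-\Phi)>0$. At $t=0$ the maximum is zero. Hence, for each small $\varepsilon>0$, it equals $\varepsilon$ at some $t\in(0,t_1]$. At the corresponding maximizer $Y_t\le a^4+\varepsilon$, and Lemmas 2–4 give
$$\big(1-\sqrt{a^4+\varepsilon}\,\big)^2\,Y_t'\le t\,(\mathcal LY_t+m_1)\le t_1(1+4a)\,Y_t'.$$
Dividing by $Y_t'$ and letting $\varepsilon\to0$ contradicts (9). So $Y_{t_1}\le\Phi$ on $\mathcal K$.

If $\Psi(M)\le a^4$, then $\tilde M=M/(1+a)^2$ lies in $\mathcal K$ by (7). Therefore $Y(\kappa M)=Y_{t_1}(\tilde M)\le\Phi(\tilde M)\le\Psi(M)$. $\square$

*Proof of Theorem 2.* If $M$ has no cycle, both margins are infinite. Otherwise they are the unique solutions of
$$Y(\sigma_{\mathcal D}M)=\frac p{1-p},\qquad \Psi(\sigma_0M)=\psi:=-\log(1-p),$$
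and $p\le\psi\le p/(1-p)\le1$.

Part (a) gives $\sigma_{\mathcal D}\ge\sigma_0/\sqrt e$. Part (b) with $a=1/10$, followed by (2), gives
$$Y(100\sqrt5\,\sigma_0M)\ge10^4\min\{10^{-4},\psi\}\ge\frac p{1-p}.$$
Hence $\sigma_{\mathcal D}\le224\,\sigma_0$.

For $p\le10^{-4}$, take $a=\psi^{1/4}\le1.001\,p^{1/4}$. Part (c) gives $\sigma_{\mathcal D}\ge\kappa\sigma_0$. Part (b) and (2) give $\sigma_{\mathcal D}\le\sigma_0/(\kappa\sqrt{1-p})$. Finally, $\kappa^2(1-p)\ge1-8a-p\ge1-9p^{1/4}$. $\square$

## 6 General stability regions

### 6.1 Upper and lower bounds

Write $\|u\|_\infty=\sup_{s\in\mathcal D^c}|u(s)|$, and define
$$Y_{\mathcal D}(\sigma)=\sum_{T\ne\emptyset}\sigma^{2|T|}\,\|d_T(M(\cdot))\|_\infty^2 .$$
Let $\sigma_1(p)$ solve $Y_{\mathcal D}(\sigma_1)=p$, with $\sigma_1=\infty$ if $Y_{\mathcal D}\equiv0$.

**Theorem 4.** *(a) For $\mathbb K=\mathbb R$ or $\mathbb C$,*
$$\overline p_{\mathcal D}(\sigma)\le\min\Big\{N\sup_{s\in\mathcal D^c}Y(\sigma M(s)),\ \ 3\,Y_{\mathcal D}\big(\sigma\sqrt{2\log_2 2N}\,\big)\Big\}.$$

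*(b) For $\mathbb K=\mathbb C$, we have $\overline p_{\mathcal D}(\sigma)\ge\varphi\big(Y_{\mathcal D}(\sigma/8)\big)$, where $\varphi(y)=\frac{y}{2(1+y)}$.*

*(c) For $\mathbb K=\mathbb C$ and $0<p\le1/4$,*
$$\frac{\sigma_1(p)}{\sqrt{6\log_2 2N}}\le\sigma_{\mathcal D}(p)\le16\,\sigma_1(p).$$

*Proof.* (a) Let $\mathcal R$ be the space of functions $\pi(s)/\det(sI-A_0)$ on $\mathcal D^c$ with $\deg\pi<N$. By (4), it contains $F=f(\cdot,\rho)-1$ and all its coefficients $F_T$. Instability implies $\|F\|_\infty\ge1$.

The Kiefer–Wolfowitz theorem [24] provides, for a $d$-dimensional space of continuous functions vanishing at infinity, a probability measure $\nu$ such that $\|u\|_\infty^2\le d\int|u|^2d\nu$ on that space. In both the real and complex cases, $\nu$ is a maximizer of the Gram determinant. The $k$-th powers of elements of $\mathcal R$ lie in a space of dimension at most $kN$. Hence there is $\nu$ with
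$$\|u\|_\infty^2\le(kN)^{1/k}\,\|u\|_{L^{2k}(\nu)}^2\qquad(u\in\mathcal R).$$

In $L^{2k}(\nu)$, Hölder's inequality bounds the second derivative of $x\mapsto\|g+xh\|^2$ by $2(2k-1)\|h\|^2$; compare [25]. For a centred scalar $\xi$ it follows that
$$\mathbb E\|g+\xi h\|^2\le\|g\|^2+(2k-1)\,\mathbb E|\xi|^2\,\|h\|^2 .$$
Applying this conditionally to $\rho_n,\dots,\rho_1$ gives
$$\Pr(\|F\|_\infty\ge1)\le(kN)^{1/k}\sum_{T\ne\emptyset}\big((2k-1)\sigma^2\big)^{|T|}\,\|F_T\|_{L^{2k}(\nu)}^2 .$$
The first bound follows with $k=1$. The second follows with $k=\max\{1,\lceil\log_2N\rceil\}$, for which $(kN)^{1/k}\le3$.

(b) Rescale so that $\sigma=1$, and put $c=1/64$. Consider any $f=1+\sum_{T\ne\emptyset}f_T\rho^T$ whose coefficients are continuous on $\mathcal D^c$ and vanish at infinity. Call $y=\sum_{T\ne\emptyset} c^{|T|}\|f_T\|_\infty^2$ its *weight*. We show by induction on $n$ that, under some law in $\mathcal P_1$, the function $f(\cdot,\rho)$ has a zero with probability at least $\varphi(y)$. The case $n=0$ is trivial.

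Write
$$f=1+\rho_1h_0+\sum_{\emptyset\ne T\subseteq\{2,\dots,n\}}(g_T+\rho_1h_T)\,\rho^T .$$
Set
$$G^2=\sum_{T\ne\emptyset} c^{|T|}\|g_T\|_\infty^2,\quad H^2=\sum_{T\ne\emptyset} c^{|T|}\|h_T\|_\infty^2,\quad \eta=\|h_0\|_\infty,\quad \beta^2=\eta^2+H^2,$$
so that $y=G^2+c\beta^2$. The choice $\rho_1=0$ leaves weight $G^2$, which settles the case $\beta=0$. Assume $\beta>0$.

*Case 1: $\eta^2\ge q:=c\beta^2/(1+y)$.* Choose $s_0$ with $|h_0(s_0)|=\eta$. Let $\rho_1=\pm1/h_0(s_0)$ with probability $q/2$ each, and $\rho_1=0$ otherwise. The variance is at most one. After the negative sign, set all other parameters to zero, so that $f(s_0,\rho)=0$. After $\rho_1=0$, use the induction hypothesis. A zero occurs with probability at least
$$\frac q2+(1-q)\varphi(G^2)=\varphi(G^2)+\frac q{2(1+G^2)}=\varphi(y).$$

*Case 2: $\eta^2<c\beta^2/(1+y)$.* Put $\theta=c\beta^2/y$, $R=3\sqrt y/\beta$ and $q=\min\{1,2\theta\}$. Let $\rho_1=\pm R$ with probability $q/2$ each, and $\rho_1=0$ otherwise. The variance is at most $18c<1$.

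We have $R\eta<3/8$ and $H\ge\beta\sqrt{1-c}$. For either sign, $f/(1+\rho_1h_0)$ has the same zeros as $f$, and its weight is at least
$$\Big(\frac{RH-G}{1+R\eta}\Big)^2\ge\Big(\frac{3\sqrt{63/64}-1}{11/8}\Big)^2y\ge2y .$$
By induction, a zero occurs with probability at least $q\varphi(2y)+(1-q)\varphi((1-\theta)y)$. If $q=1$, this is at least $\varphi(y)$. If $q=2\theta<1$, the same follows from Jensen's inequality, because $\varphi$ is convex and decreasing as a function of $1/y$, and $\theta+\frac{1-2\theta}{1-\theta}\le1$.

(c) The function $Y_{\mathcal D}$ has the scaling property (2). The left inequality therefore follows from (a). If $\sigma>16\sigma_1$, then $Y_{\mathcal D}(\sigma/8)>4p$, and (b) gives $\overline p_{\mathcal D}(\sigma)>\varphi(4p)\ge p$. $\square$

**Remark 1.** Theorems 3(a) and 4(a) give a frequency-wise certificate for real or complex parameters:
$$\overline p_{\mathcal D}(\sigma)\le N\sup_{s\in\mathcal D^c}\Big(\frac1{\det(I-e\sigma^2S(M(s)))}-1\Big),$$
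provided that $e\sigma^2r(S(M(s)))<1$ on $\mathcal D^c$. The computation of $\sigma_1$ is described in the appendix.

### 6.2 Real parameters and oscillatory instability

Theorem 2 covers real parameters when the eigenvalue crosses at a given real point. Crossings at nonreal points behave differently.

**Theorem 5.** *Let $\mathbb K=\mathbb R$, let $\mathcal D$ be the open left half-plane, and fix $p\in(0,1/2]$. For rational data, it is NP-hard to approximate $\sigma_{\mathcal D}(p)$ within a factor $2^N$. This remains true if $\mathcal P_\sigma$ is restricted to product laws.*

*Proof.* We reduce from the NP-complete problem PARTITION: given integers $w_1,\dots,w_m$, decide whether $\sum_i w_i\xi_i=0$ for some $\xi\in\{\pm1\}^m$.

Let $x$ have coordinates $x_0$ and $\alpha_i,\xi_i,\beta_i,\gamma_i$ for $i\le m$. Write the equations
$$\alpha_i=x_0,\qquad\beta_i=\xi_i+\mathrm ix_0,\qquad\gamma_i=x_0+\mathrm i\xi_i,\qquad\sum_iw_i\xi_i=0 \tag{10}$$
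as $(E_1+\mathrm iE_2)x=0$, with $E_1,E_2$ real. Let $J$ be the symmetric matrix that exchanges $\alpha_i$ with $\xi_i$ and $\beta_i$ with $\gamma_i$, and has a zero row at $x_0$. Let $\Delta=\operatorname{diag}(0,\rho_1,\dots,\rho_{4m})$. For an integer $\Omega$ with $\Omega^2>2+2\|E_1\|$, let $A(\rho)$ be the state matrix of
$$\ddot x+(\Omega^2I+J+\Delta)x+E_1^\top z-\Omega^{-1}E_2^\top\dot z=0,$$
$$\ddot z+\dot z+\Omega^2z+E_1x+\Omega^{-1}E_2\dot x=0 .$$
It has the form of Section 3.1, with $N=14m+4$.

Suppose that all $|\rho_i|\le\Omega^2/2$. The symmetric stiffness matrix $K$ is then positive definite, and the $E_2$ terms are skew-symmetric. A mode $v=(x,z)$ with eigenvalue $\lambda$ therefore satisfies $\lambda\ne0$ and
$$\operatorname{Re}\lambda\,\big(\|v\|^2+v^*Kv/|\lambda|^2\big)=-\|z\|^2 .$$
So $A(\rho)$ fails to be Hurwitz exactly when, for some real $\omega$ and some $x\ne0$,
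$$\big((\Omega^2-\omega^2)I+J+\Delta\big)x=0,\qquad\big(E_1+\mathrm i(\omega/\Omega)E_2\big)x=0. \tag{11}$$

In (11), row $\alpha_i$ makes $\xi_i$ a real multiple of $\alpha_i=x_0$. Hence $x_0=0$ would force $x=0$, and we may take $x_0=1$. Row $x_0$ gives $\omega=\pm\Omega$. After conjugating if necessary, $\omega=\Omega$ and (10) holds. Row $\beta_i$ then gives
$$0=\operatorname{Im}(\gamma_i\bar\beta_i)=\xi_i^2-1 .$$
Thus $\xi$ solves PARTITION. The parameter in row $\alpha_i$ equals $-\xi_i\ne0$, which also shows that $A_0$ is Hurwitz.

If PARTITION has no solution, instability requires some $|\rho_i|>\Omega^2/2$. Chebyshev's inequality gives $\sigma_{\mathcal D}(p)\ge\frac14\Omega^2\sqrt{p/m}$.

If $\xi$ is a solution, let $\rho^*$ assign the value $-\xi_i$ to all four parameters of index $i$. Then (11) holds with $\omega=\Omega$, $x_0=1$ and $x$ given by (10). Independently for each $k$, let $\rho_k=\rho_k^*$ with probability $\sigma^2/(1+\sigma^2)$, and $\rho_k=-\sigma^2\rho_k^*$ otherwise. This law lies in $\mathcal P_\sigma$, and
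$$\Pr(\rho=\rho^*)\ge1-\frac{4m}{1+\sigma^2}.$$
Hence $\sigma_{\mathcal D}(p)\le\sqrt{8m}$.

An integer $\Omega$ of polynomial bit length makes the ratio of the two bounds larger than $4^N$. $\square$

## 7 Applications and examples

### 7.1 Entrywise uncertainty

Let $A(\rho)=A_0+(V_{ij}\rho_{ij})_{ij}$ and $\mathcal D^c=\{0\}$. The $N^2\times N^2$ matrix $M$ has entries $M_{ij,kl}=-(A_0^{-1})_{jk}V_{kl}$. Therefore
$$\operatorname{tr}S(M)^k=\operatorname{tr}\big(S(A_0^{-1})S(V)\big)^k\qquad(k\ge1),$$
and (6) reduces to the $N\times N$ equation (1).

### 7.2 Loss of definiteness

Networks with uncertain conductances and trusses with uncertain stiffnesses lead to symmetric rank-one terms. For these, the Hurwitz problem has an exact solution.

**Corollary 1.** *Let $\mathbb K=\mathbb R$, $A_0=A_0^\top\prec0$ and $C=B^\top$, and let $\mathcal D$ be the open left half-plane. Then (5) and the bounds of Theorem 2 hold with $M=M(0)$.*

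*Proof.* Theorem 1 gives the lower bound in (5). For the upper bound, reveal the parameters in order. At the first index $i$ for which $A(\rho_1,\dots,\rho_i,0,\dots,0)$ is not negative definite, set all later parameters to zero. The stopped vector $\tilde\rho$ has a law in $\mathcal P_\sigma$.

A rank-one update of a negative definite matrix has at most one nonnegative eigenvalue. Thus instability of $A(\rho)$ implies $f(0,\tilde\rho)\le0$, and the last statement of Theorem 1 applies. Theorem 2 uses only (5). $\square$

### 7.3 Limits of the estimates

Let $M$ be the $3\times3$ matrix with zero diagonal and all other entries equal to one. Then
$$Y(\sigma M)=3\sigma^4+4\sigma^6,\qquad\det(I-\sigma^2S)=1-3\sigma^4-2\sigma^6 .$$
Hence $\sigma_{\mathcal D}/\sigma_0=1-\frac16\sqrt{p/3}+O(p)$. The exponent $1/4$ in Theorem 2 cannot be raised above $1/2$.

Next, take $A_0=\operatorname{diag}(-1+\mathrm ik\Omega)_{k\le N}$ and $B=C=I$, with $\mathcal D$ the open left half-plane. Independent two-point laws give a risk of $1-(1+\sigma^2)^{-N}$, while $\sup_sY(\sigma M(s))\to\sigma^2$ as $\Omega\to\infty$. Letting $\sigma\to0$ shows that the factor $N$ in Theorem 4(a) is optimal.

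## 8 Conclusions

For rank-one uncertainty with conditional mean and variance information and no support constraint, the approximability of the worst-case margin depends on the type of instability:

- for nonsingularity, and for definiteness of symmetric matrices, the risk has a closed form, and one determinant gives the margin with a relative error that vanishes with the risk, uniformly in the dimension;
- for complex parameters and $p\le1/4$, the Hurwitz and Schur margins can be approximated within $O(\sqrt{\log 2N})$ in randomized polynomial time;
- for real parameters, the Hurwitz margin is NP-hard to approximate even within $2^N$.

The best exponent in Theorem 2 lies between $1/4$ and $1/2$ and remains open. So do the necessity of the logarithmic loss for polynomial-time algorithms and the extension to repeated parameters.

## Appendix: Computing the margin for complex parameters

**Proposition 1.** *Let $\mathcal D$ be the open unit disc or the open left half-plane, and let $0<p\le1/4$. For rational data, a randomized polynomial-time algorithm finds $\sigma_1(p)$ within an absolute constant factor with probability at least $3/4$.*

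*Proof.* *Step 1: a frequency grid.* For the disc, the inequality of Borwein and Erdélyi [26] gives, for $u\in\mathcal R$ and $|s|=1$,
$$|u'(s)|\le\|u\|_\infty\sum_{k=1}^N\frac{1-|\lambda_k|^2}{|s-\lambda_k|^2},$$
where the $\lambda_k$ are the eigenvalues of $A_0$. The sum has integral $2\pi N$ over the circle. Take $L=7N$ points $s_j$ equally spaced with respect to this density. By the maximum modulus principle and $\pi/7<1/2$,
$$\|u\|_\infty\le2\max_j|u(s_j)|\qquad(u\in\mathcal R).$$
The slack allows rational nodes on the circle, found by root approximation and bisection to polynomially many bits. A Möbius transformation handles the half-plane. Write $M_j=M(s_j)$.

*Step 2: large minors.* Put $k_0=\lceil\log_2L\rceil$ and $u_k=\sum_{|T|=k}\max_j|d_T(M_j)|^2$. For $k>k_0$, bound the maximum by the sum and use $L\le2^k$. This gives
$$Y_{\mathcal D}(\sigma)\le4\sum_{k=1}^{k_0}u_k\sigma^{2k}+4\max_jY(\sqrt2\,\sigma M_j).$$
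Let $\tilde\sigma$ be the smallest of the numbers $(p/u_k)^{1/(2k)}$, $k\le k_0$, and the roots of the equations $Y(\sigma M_j)=p$. Then
$$Y_{\mathcal D}(\tilde\sigma)\ge p,\qquad Y_{\mathcal D}(\tilde\sigma/4)\le4p\Big(\frac1{15}+\frac18\Big)<p,$$
so $\tilde\sigma/4\le\sigma_1\le\tilde\sigma$. If $\tilde\sigma=\infty$, then $\sigma_1=\infty$ as well. Theorem 2 approximates the roots. It remains to estimate $u_k$ for $k\le k_0$.

*Step 3: small minors.* Fix $j$, $k$ and disjoint sets $U,U'$ with $|U|\le k$. Let $P(\xi)=\sum d_T(M_j)\xi^T$, the sum running over the $k$-sets $T$ that contain $U$ and avoid $U'$. By interpolation in the degree and inclusion–exclusion over $U$, one evaluation of $P$ costs at most $2^k(n+1)$ determinants.

For independent fair signs $\xi$, we have $\mathbb E|P|^2=\|P\|^2$. Bonami's inequality [27] gives $\mathbb E|P|^4\le9^k\|P\|^4$. Since $9^k\le9L^4$, sampling estimates $\|P\|^2$ to any inverse-polynomial relative error in polynomial time. Taking medians makes the failure probability negligible.

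By deciding the elements of $T$ one at a time, as in [28], we can therefore sample pairs $(j,T)$ with probability nearly proportional to $|d_T(M_j)|^2$. We can also estimate their total weight $w$. Under the exact distribution, the probability that $j$ is the first index maximizing $|d_T(M_j)|$ is $u_k/w\ge1/L$. As in [29], polynomially many samples then give $u_k$ within a factor of two. $\square$
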